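\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Simple Proof of the Capacity of Multi-round Byzantine PIR with Balanced Downloads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the formula of Yao, Liu and Kang for the zero-error capacity of multi-round private information retrieval (PIR) from $N$ replicated databases, $B$ of which replace their answers by arbitrary fixed strings. The scheme runs ordinary PIR block by block and checks each block with one private yes/no question. It uses neither MDS codes nor a robust PIR scheme, and it works over every finite field. The formula needs a convention that the original converse uses informally: all databases bear the same load or, more generally, each is charged its own worst-case load. If only the worst-case total is charged, the same proof shows that the factor $(N-B)/N$ must be dropped.
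\end{abstract}

\section{Introduction}
In private information retrieval (PIR) \cite{chor}, a user fetches one of $K$ messages from $N$ replicated databases, and no single database may learn which one. Sun and Jafar \cite{sj} showed that the best ratio of message size to download is $1/\Phi_N$, where
\begin{align}
\Phi_N=1+\frac1N+\cdots+\frac1{N^{K-1}}. \nonumber
\end{align}
If $B$ databases stay silent, which is the robust PIR (RPIR) problem, the capacity is $1/\Phi_{N-B}$ \cite{robust}. If they give wrong answers, which is the byzantine PIR (BPIR) problem, the single-round capacity for $N>2B$ is $(N-2B)/(N\Phi_{N-2B})$ \cite{bu}; see \cite{sz} for recent work on coded storage. For symmetric PIR, Wang, Sun and Skoglund \cite{wss} reduced the loss from $2B$ databases to $B$ by hiding hashes from the adversary and allowing a small probability of error.

Yao, Liu and Kang \cite{ylk} obtained this reduction for BPIR with zero error by allowing several rounds. Their capacity formula is $(N-B)/(N\Phi_{N-B})$ for $N>2B$, and theirs is the only proof we know. It starts from the RPIR scheme of \cite{robust}, which is built from random invertible matrices and a family of MDS codes. It detects errors with punctured versions of these codes, and retransmits faulty blocks with a further MDS code in order to expose the liars. Its converse invokes the capacity theorem for multi-round PIR \cite{multi}.

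We keep the idea of exposing a liar by downloading one block of every message, but dispense with the codes and the RPIR scheme. The observation is that the user can simply ask whether the answers it has just received were correct. This question concerns one bit of information about the messages, and it can be put privately at the price of one element of $\mathbb{Z}_N$ per database. The retrieval itself then needs no redundancy. The whole proof rests on three short lemmas, all proved here. It also accounts for what the choice of the retransmitted block reveals, which is not analyzed in \cite{ylk}. In exchange, we use more than the $B+1$ rounds of \cite{ylk}, and queries of exponential length. Neither enters the definition of capacity.

The new scheme also shows that the theorem needs a hypothesis. In \cite{ylk}, the factor $(N-B)/N$ is inserted into the converse on the ground that all databases respond. We make this convention precise and prove the formula under it. Without it, the formula is false whenever $1\le B<N/2$, and the capacity is $1/\Phi_{N-B}$.

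Several ingredients are known. Lemma \ref{lem:pir} is a fixed-length form of the code of Tian, Sun and Chen \cite{tsc}. Lemma \ref{lem:test} applies the random shift of \cite{chor}, in the form of degree-one secret sharing \cite{shamir}, to a truth table; for other work on checking PIR answers, see \cite{kqz}. Working block by block and discarding cheaters is the player elimination method of \cite{hmp}. Lemma \ref{lem:conv} condenses the converse argument of \cite{multi}, and the case $N\le 2B$ follows \cite{ylk}.

\section{System Model}
Each of $N$ databases stores $W=W_{1:K}$, where the messages $W_k$ are independent and uniform on $\mathbb{F}_q^L$. Entropies are in base $q$. The user wants $W_\theta$ and has discrete private randomness $Z$, independent of $W$.

In Round $m\in[M]$, the user sends Database $n$ a query $Q_{n,m}^{[\theta]}$, computed from $\theta$, $Z$ and the answers of earlier rounds.\footnote{This is the formulation of \cite{multi}. The mutual information condition that expresses it in \cite{ylk} conditions only on earlier answers. The earlier queries have to be included as well, since otherwise the successive queries $Z$ and $Z+W$ would be admissible.} The query fixes the alphabet, and thus the size, of the answer, which may be empty. The correct answer $\bar A_{n,m}^{[\theta]}$ is a function of the query and $W$. The answer actually received is denoted by $A_{n,m}^{[\theta]}$.

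As in \cite{ylk}, an \emph{attack} consists of a set of $B$ byzantine databases and, for each of them, an arbitrary fixed answer for each round and answer alphabet. The other
\begin{align}
G=N-B \nonumber
\end{align}
databases are trustworthy and answer correctly. The user does not know the attack. A scheme must meet two requirements.

\emph{Correctness:} in every execution, the user recovers $W_\theta$ from $\theta$, $Z$ and the received answers.

\emph{Privacy:} for each attack and each $n\in[N]$, the distribution of $(Q_{n,1:M}^{[\theta]},W)$ does not depend on $\theta$.

The \emph{load} of Database $n$ is $d_n=\sum_m H(\bar A_{n,m}^{[\theta]})$. There are two ways to take the worst case over $\theta$ and the attack:
\begin{align}
D=\sum_{n=1}^N\max d_n,\qquad D^*=\max\sum_{n=1}^N d_n. \nonumber
\end{align}
Call a scheme \emph{balanced} if $d_1=\cdots=d_N$ for every $\theta$ and every attack, so that $D=D^*$. The rate in \cite{ylk} is defined through the total $D^*$, but the converse there treats the scheme as balanced. Charging $D$ covers this convention without restricting the scheme.

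The capacity $C_{\text{BPIR}}^{\text{multi}}$ is the supremum of $\lim_{L\to\infty}L/D$ over all schemes, and $C^*$ is defined in the same way from $D^*$. Both are zero if no scheme exists.

\section{Main Result}
\begin{theorem}\label{thm}
In the model of Section II, over any finite field, with each database charged its own worst-case load,
\begin{align}
C_{\text{BPIR}}^{\text{multi}}=
\begin{cases}
\dfrac{N-B}{N}\cdot\dfrac{1}{\Phi_{N-B}}, & \text{if } 2B+1\le N,\\[2mm]
0, & \text{if } 2B+1>N.
\end{cases}\label{eq:main}
\end{align}
The same formula holds if the total $D^*$ is charged and schemes must be balanced. If $D^*$ is charged and schemes are unrestricted, then $C^*=1/\Phi_{N-B}$ for $2B+1\le N$, and $C^*=0$ otherwise.
\end{theorem}

We make two comments.
\begin{enumerate}
\item Since $1/\Phi_G=(1-G^{-1})/(1-G^{-K})$ for $G\ge2$, equation (\ref{eq:main}) is the formula of \cite[Theorem 1]{ylk}, including the boundary case $N=2B+1$.
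\item Our scheme decodes correctly, with the same bound on the number of downloaded symbols, however the byzantine answers are chosen. Only privacy uses the assumption that they are fixed strings. The remark at the end of Section V shows that some such assumption is needed.
\end{enumerate}
Section IV proves achievability and Section V proves the converse.

\section{Achievability}
Let $2B+1\le N$. If $G=1$, then $N=1$ and $B=0$, and the user downloads everything. We therefore assume $G\ge2$.

The user retrieves each block from $G$ databases as though they were trustworthy, and then tests the answers. If the test fails, it obtains that block of all messages by majority vote and discards the liars. This happens at most $B$ times.

\subsection{Some Preliminaries}
A \emph{packet} is an element of $\mathbb{F}_q^p$. A block of Message $k$ consists of $(G-1)G^K$ packets $x_k(t,i)$, indexed by $t\in\mathbb{Z}_G^K$ and $i\in\mathbb{Z}_G\setminus\{0\}$. Put $x_k(t,0)=0$. For $v\in\mathbb{Z}_G^K$, define
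\begin{align}
y_v(t)=\sum_{k=1}^K x_k(t,\,t_k+v_k),\qquad t\in\mathbb{Z}_G^K. \nonumber
\end{align}
Since $y_v(-v)=0$, sending $y_v$ takes $G^K-1$ packets. Let $e_\theta$ be the $\theta$-th unit vector.

\begin{lemma}[Retrieval]\label{lem:pir}
For any given $u\in\mathbb{Z}_G^K$, the $G$ arrays $y_{u+se_\theta}$, $s\in\mathbb{Z}_G$, determine $x_\theta$.
\end{lemma}
\begin{proof}
We have $y_{u+se_\theta}(t)=x_\theta(t,t_\theta+u_\theta+s)+c(t)$, where $c(t)$ does not depend on $s$. The choice $s=-t_\theta-u_\theta$ gives $c(t)$. Subtracting it gives every $x_\theta(t,i)$.
\end{proof}

Let $X=(x_1,\dots,x_K)$ be the current block of all messages, and let $\mathcal{X}$ be the finite set of its possible values.

\begin{lemma}[Test]\label{lem:test}
Let $f:\mathcal{X}\to\{0,1\}$ and $r:\mathcal{X}\to\mathbb{Z}_N$. Ask each Database $n$ for the value at $X$ of the function $r+nf \bmod N$. Let $\mathcal{T}\subseteq[N]$ contain two trustworthy databases. Then the answers from $\mathcal{T}$ are all equal if and only if $f(X)=0$ and they are all correct.
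\end{lemma}
\begin{proof}
If $f(X)=1$, the two trustworthy databases give different answers. If $f(X)=0$, every correct answer equals $r(X)$, and at least one answer from $\mathcal{T}$ is correct.
\end{proof}

\subsection{Example: $N=3$, $K=2$, $B=1$}
Here $G=2$, and a block has four packets of each message, $a_t=x_1(t,1)$ and $b_t=x_2(t,1)$. Table \ref{tab} lists the arrays $y_v$.

\begin{table}[htbp]
\caption{The arrays $y_v$ for $G=K=2$}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$v$ & $t=00$ & $t=01$ & $t=10$ & $t=11$\\
\hline
$00$ & -- & $b_{01}$ & $a_{10}$ & $a_{11}+b_{11}$\\
$10$ & $a_{00}$ & $a_{01}+b_{01}$ & -- & $b_{11}$\\
$01$ & $b_{00}$ & -- & $a_{10}+b_{10}$ & $a_{11}$\\
$11$ & $a_{00}+b_{00}$ & $a_{01}$ & $b_{10}$ & --\\
\hline
\end{tabular}
\end{table}

The user asks Database 1 for a uniformly random row $u$ and Database 2 for row $u+e_\theta$. These rows give the four desired packets. Database 3 also sends row $u$, which is ignored.

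Let $f$ indicate the blocks that are inconsistent with the first two answers. For a uniformly random $r$, the databases evaluate $r+f$, $r+2f$ and $r$ modulo 3 at $X$. If the three values agree, the packets are right. Otherwise the user gets $X$ by majority vote, finds the liar, and relies on the other two databases from then on. The rate tends to $4/9$, as in (\ref{eq:main}). If the ignored row is never requested, it tends to $4/6$.

\subsection{General Scheme}
Cut each message into $l$ blocks, so that $L=(G-1)G^Klp$. The user keeps a set $\mathcal{T}$, initially $[N]$, that always contains all $G$ trustworthy databases. The blocks are handled in order. Each takes the three steps below, one round per step, with fresh randomness.

In Steps 1 and 2, every query also carries an independent \emph{pad}, uniform on the answer alphabet. The database adds the pad to its answer and the user subtracts it. The pads matter only for privacy.

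\textbf{Step 1 (Retrieval):} call the first $G$ members of $\mathcal{T}$ \emph{active} and label them $0,\dots,G-1$. Give all other databases the label $0$. Draw $u$ uniformly from $\mathbb{Z}_G^K$. To each database, with label $s$, send $v=u+se_\theta$ and ask for $y_v$. Read only the answers of the active databases.

\textbf{Step 2 (Test):} for $x\in\mathcal{X}$, put $f(x)=0$ if the $G$ answers just read would all be correct for $X=x$, and $f(x)=1$ otherwise. Draw $r$ uniformly from all functions $\mathcal{X}\to\mathbb{Z}_N$. Send each Database $n$ the table of $r+nf$ and ask for its value at $X$. Read only the answers from $\mathcal{T}$, and raise an \emph{alarm} unless they are all equal.

Call a database a \emph{liar} in this block if an answer read from it in Step 1 or 2 is incorrect.

\textbf{Step 3 (Decoding):} if there is no alarm, send empty queries and decode by Lemma \ref{lem:pir}. If there is an alarm, ask all databases for $X$ and take the majority answer, which is correct because $G>N/2$. Then use $X$ to find the liars, and remove them from $\mathcal{T}$.

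\textbf{Correctness:} $f(X)=0$ means that all answers read in Step 1 are correct. So Lemma \ref{lem:test} gives
\begin{align}
\text{there is an alarm}\iff\text{there is a liar}. \label{eq:alarm}
\end{align}
Hence every block is decoded correctly. Each alarm removes at least one byzantine database from $\mathcal{T}$, and no trustworthy one. There are therefore at most $B$ alarms.

\textbf{Privacy:} fix the attack, the value of $W$ and a database $n$. For each round of Step 1 or 2, let $U$ consist of the query to Database $n$ and the padded correct answers of all other databases. Given all earlier rounds, $U$ is uniform on a fixed set. Indeed, the query is a shift of the fresh $u$ or $r$ together with a fresh pad, and every other answer has a fresh pad of its own. So the distribution of the sequence of $U$'s does not depend on $\theta$.

This sequence determines the padded correct answers of all $N$ databases in Steps 1 and 2. Since the byzantine answers are fixed, it determines which answers are incorrect. By (\ref{eq:alarm}) it then determines, block by block and without reference to $\theta$, the alarms and the sets $\mathcal{T}$, and hence the queries of Step 3. Thus the joint distribution of all queries to Database $n$ and all sets $\mathcal{T}$ does not depend on $\theta$.

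\textbf{Rate:} the scheme is balanced, because the correct answers are uniform on a common alphabet in Steps 1 and 2 and identical in Step 3. Over all blocks, each database sends $(G^K-1)lp=L\Phi_G/G$ symbols in Step 1, $l$ elements of $\mathbb{Z}_N$ in Step 2, and at most $BKL/l$ symbols in Step 3. An answer that is either empty or of a fixed length has entropy at most its expected length plus $\log_q2$. Therefore
\begin{align}
\frac{d_n}{L}\le\frac{\Phi_G}{G}+\frac{BK}{l}+\frac{l\log_q(2N)}{L}. \nonumber
\end{align}
Letting $p\to\infty$ and then $l\to\infty$ gives rates approaching $G/(N\Phi_G)$, as required for (\ref{eq:main}).

For $C^*$, send the Step 1 queries only to the active databases. The user reads the same answers as before. Privacy persists because $\mathcal{T}$ determines which queries are omitted. The total cost of Step 1 falls to at most $L\Phi_G+Nl\log_q2$, so $C^*\ge1/\Phi_G$.

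\section{Converse}
First let $2B+1\le N$. Fix any scheme and any set $\mathcal{S}$ of $G$ databases, and fix an attack by the other $B$. Let $A^{[\theta]}$ denote all answers from $\mathcal{S}$. By induction on $m$, the randomness $Z$ and the answers from $\mathcal{S}$ before Round $m$ determine all queries through Round $m$.

For $n\in\mathcal{S}$, let $V_n^{[\theta]}=(Q_{n,1:M}^{[\theta]},A_{n,1:M}^{[\theta]})$. For $0\le k\le K$, define
\begin{align}
h(\theta,k)&=H(A^{[\theta]}\mid Z,W_{1:k}),\nonumber\\
I_n(k)&=I(W;V_n^{[\theta]}\mid W_{1:k}).\nonumber
\end{align}
The answers of Database $n$ are functions of its queries and $W$. So by privacy, $I_n(k)$ does not depend on $\theta$.

\begin{lemma}\label{lem:conv}
For all $\theta$ and $k$,
\begin{align}
\max_{n\in\mathcal{S}}I_n(k)\le h(\theta,k)\le\sum_{n\in\mathcal{S}}I_n(k).\nonumber
\end{align}
\end{lemma}
\begin{proof}
We drop the superscript $\theta$. The variable $V_n$ is a function of $(Z,A)$, and $Z$ is independent of $W$. Hence $I_n(k)\le I(W;A\mid Z,W_{1:k})\le h(\theta,k)$. For the second inequality,
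\begin{align}
h(\theta,k)&\le\sum_{n\in\mathcal{S}}\sum_m H(A_{n,m}\mid Z,A_{\mathcal{S},1:m-1},W_{1:k})\nonumber\\
&\le\sum_{n\in\mathcal{S}}\sum_m H(A_{n,m}\mid Q_{n,1:m},A_{n,1:m-1},W_{1:k}).\nonumber
\end{align}
Since $A_{n,m}$ is a function of $(Q_{n,m},W)$, the last summand equals $I(W;A_{n,m}\mid Q_{n,1:m},A_{n,1:m-1},W_{1:k})$. For fixed $n$, these are among the terms in the chain rule expansion of $I_n(k)$, so their sum is at most $I_n(k)$.
\end{proof}

The lemma gives $h(k,k)\ge h(k+1,k)/G$ for $1\le k<K$. Since $(Z,A^{[k]})$ determines $W_k$, we also have $h(k,k-1)=L+h(k,k)$ for $1\le k\le K$. Thus $h(K,K-1)\ge L$, and
\begin{align}
h(k,k-1)\ge L+\frac1G\,h(k+1,k),\qquad 1\le k<K.\nonumber
\end{align}
Iterating, we find that for $\theta=1$ and the chosen attack,
\begin{align}
\sum_{n\in\mathcal{S}}d_n\ge h(1,0)\ge L\Phi_G.\label{eq:cut}
\end{align}
In particular, $D^*\ge L\Phi_G$. Now let $\mathcal{S}$ consist of the $G$ databases with the smallest worst-case loads. The left side of (\ref{eq:cut}) is then at most $GD/N$, so $L/D\le G/(N\Phi_G)$. For balanced schemes, this also bounds $L/D^*$.

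Next let $N\le2B$. Cover $[N]$ by two sets $\mathcal{B},\mathcal{B}'$ of size $B$. Fix $\theta$, a value of $Z$, and realizations $w,w'$ with $w_\theta\ne w'_\theta$. Run the scheme with $\mathcal{B}$ answering from $w'$ and all other databases from $w$, and record the answers. The same execution occurs when $W=w$ and $\mathcal{B}$ replays its recorded answers, and when $W=w'$ and $\mathcal{B}'$ does so. The user errs in one of the two cases, so no scheme exists. This completes the proof of Theorem \ref{thm}.

\emph{Remark:} Let $N=2B+1\ge3$, and suppose privacy were also required when the byzantine databases answer from a fixed false copy of the messages. Then an execution without lies would have to reveal all $K$ messages to the user, so no scheme could improve on downloading everything.

To see this, partition $[N]$ into $\mathcal{B}$, $\{n\}$ and $\mathcal{B}'$, with $|\mathcal{B}|=|\mathcal{B}'|=B$. Suppose that $w\ne w'$ give the same execution without lies for some $\theta$ and some value of $Z$. Let $W=w$, and let $\mathcal{B}$ answer from $w'$. With positive probability, Database $n$ receives only queries whose answers agree on $w$ and $w'$. By privacy, this also happens for an index $\theta'$ with $w_{\theta'}\ne w'_{\theta'}$. That execution occurs equally when $W=w'$ and $\mathcal{B}'$ answers from $w$, which contradicts correctness. Leakage to honest parties caused by malicious ones is studied for general secure computation in \cite{faf}.

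\section{Conclusion}
Against a minority of byzantine databases that send fixed strings, ordinary PIR, a private one-bit test and a majority vote suffice to reach the multi-round capacity. The factor $(N-B)/N$ in the formula of \cite{ylk} is the cost of answers that the user never reads. It is present when loads are balanced or each database is charged its own worst case, and absent when only the total download counts.

\end{document}
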